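# THE RESOLUTION LIMIT OF ODE MODELS OF ACCELERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Momentum methods are routinely studied through ordinary differential equations (ODEs), and high-resolution ODEs were introduced to make this description more accurate. We study how accurate it can be on smooth strongly convex functions with condition number $\kappa$. First, following the standard accelerated ODEs to accuracy $\eta$ takes $\exp(\Theta(\sqrt\kappa\log(1/\eta)))$ oracle calls, the exponential of Nesterov's iteration count. The lower bound holds in dimension three, for randomized algorithms that see derivatives of all orders. Second, changing the ODE does not help. The best order of accuracy, uniform in time and over the function class, with which any autonomous model describes Nesterov's method is $\Theta(1/\sqrt\kappa)$. At the usual step-size $1/L$, the worst-case error of every such model exceeds an absolute constant. At the same step-size, gradient descent stays within $\kappa^{-1/2}$ of the gradient flow.

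## 1 INTRODUCTION

An iterative method with small steps is naturally pictured as the motion of a continuous system. For Gradient Descent (GD) on convex functions this picture is accurate: the iterates stay close to the gradient flow for all time, even at the step-size used in practice.

Su et al. (2016) developed a similar picture for Nesterov's accelerated gradient method (NAG). Shi et al. (2021) refined it with high-resolution ODEs (HR-ODEs), which distinguish NAG from the Heavy-Ball method. The paper *Revisiting High-Resolution ODEs for Faster Convergence Rates* (see also Maskan et al., 2025) placed the strongly convex models in one family,

$$\begin{cases}\dot X_t=-m\nabla f(X_t)-n(X_t-V_t),\\ \dot V_t=-p\nabla f(X_t)-q(V_t-X_t).\end{cases}\tag{GM$^2$-ODE}$$

It showed that the Semi-Implicit Euler scheme

$$\begin{cases}x_{k+1}-x_k=-hm\nabla f(x_k)-hn(x_{k+1}-v_k),\\ v_{k+1}-v_k=-hp\nabla f(x_{k+1})-hq(v_k-x_{k+1})\end{cases}\tag{SIE}$$

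is exactly NAG when the coefficients are those of NAG's HR-ODE, and that the two have matching Lyapunov functions and rates.

This agreement suggests two questions. Does NAG, or any other efficient algorithm, actually follow the ODE? If it does not, is there another ODE that NAG follows?

We answer both questions negatively, with exponents that are sharp up to constant factors. Section 3 determines the oracle complexity of following (GM$^2$-ODE). Section 4 bounds the accuracy of every autonomous model of (SIE), whatever its order and however it depends on $f$. Table 1 summarizes the results.

Table 1: Worst-case accuracy of continuous-time models, for large $\kappa$.

| | GD and gradient flow | NAG and its HR-ODE | NAG and the best autonomous model |
|---|---|---|---|
| Error at step-size $1/L$ | $\le\kappa^{-1/2}$ | $\ge c$ | $\ge c$ |
| Order in the step-size | at least $1$ | $\Theta(1/\sqrt\kappa)$ | $\Theta(1/\sqrt\kappa)$ |
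| Queries to follow the ODE | $\mathrm{poly}(\kappa,1/\eta)$ | $(1/\eta)^{\Theta(\sqrt\kappa)}$ | - |

**Problem template and notation.** Let $f:\mathbb R^d\to\mathbb R$ be $\mu$-strongly convex and $L$-smooth, with minimizer $x^*$ and minimum $f^*$. We divide $f$ by $\mu$ and measure time in units of $1/\sqrt\mu$. Thus $f$ lies in the class $\mathcal F_\kappa$ of $1$-strongly convex, $\kappa$-smooth functions. An *instance* consists of $f\in\mathcal F_\kappa$ and a point $x_0$ with $f(x_0)-f^*\le1$. Both dynamics start at $(x_0,x_0)$ unless stated otherwise.

We fix $K\ge1$, assume $n,p,q\in[1/K,K]$ and $0\le m\le1$, and put

$$\Lambda=\min\{\sqrt\kappa,\ 1/m\}.$$

Polyak's ODE and the HR-ODEs of NAG, Heavy-Ball and the triple momentum method satisfy these assumptions with $m\le K/\sqrt\kappa$. Positive constants $c,C$ depend only on $K$ and may change between occurrences.

**The NAG Algorithm.** NAG with step-size $s$ is (SIE) with $n=p=q=1$ and $m=h=\sqrt{\mu s}$. Eliminating $v_k$ gives

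$$x_{k+1}=(1+\beta)D(x_k)-\beta D(x_{k-1}),\qquad D(x)=x-h^2\nabla f(x),\quad \beta=\tfrac{1-h}{1+h}.\tag{1}$$

For $s=1/L$, that is $h=\kappa^{-1/2}$, it comes within $\eta$ of $x^*$ in $\mathcal O(\sqrt\kappa\log(1/\eta))$ steps.

## 2 RELATED WORK

Su et al. (2016) and Shi et al. (2021) justify their ODEs by letting the step-size vanish for a fixed objective on a fixed time interval. Lu (2022) constructs ODEs of arbitrary formal resolution, and Wang & Luo (2026) develop a high-resolution framework covering momentum methods. The standard error bounds for such models contain an exponential Grönwall factor. Orvieto & Lucchi (2019) use shadowing to avoid this factor in contracting and hyperbolic settings.

A second line of work concerns convergence rates. Sanz-Serna & Zygalakis (2021) relate continuous and discrete Lyapunov functions. Exact asymptotic rates were recently obtained by Pokutta & Stellato (2026) and by Pasechnyuk-Vilensky & Takáč (2026). Our subject is the accuracy of the trajectories themselves.

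The closest work is that of Attia & Koren (2021). They make two runs of NAG diverge exponentially by switching the curvature along the iterates, and our amplifier uses the same idea. Section 5 compares the results.

The other ingredients have classical origins. Resonance with piecewise constant stiffness is Meissner's equation. Hiding a bump between queries is standard in the complexity theory of initial value problems (Kacewicz, 1987). Folds are a known obstruction to shadowing (Grebogi et al., 1990). To our knowledge, the resulting limits on ODE models of convex optimization are new.

## 3 CONTINUOUS-TIME ANALYSIS

### 3.1 CONSTRUCTION OF THE HARD OBJECTIVE

We use points $(z,y)\in\mathbb R^2\times\mathbb R$. The coordinate $z$ spirals toward the minimizer and serves as a clock. In a thin layer around $y=0$, the curvature in $y$ oscillates with this clock. This amplifies a displacement in $y$ at a rate of order $\Lambda$, while the thinness of the layer preserves convexity.

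Near the end, the oscillation slows down and the layer widens. The displacement can then grow to a fixed fraction of the remaining distance to the minimizer. It is created by a tiny bump, which can be hidden in exponentially many places. Appendix A gives the details.

### 3.2 THE COST OF FOLLOWING THE ODE

A randomized algorithm *follows* (GM$^2$-ODE) to accuracy $\eta$ if, on every instance, it returns with probability at least $2/3$ a curve $\hat X$ satisfying $\sup_{t\ge0}\|\hat X_t-X_t\|\le\eta$. Let $Q(\eta)$ be the least number of value and gradient queries that suffices in every dimension.

**Theorem 3.1** (Complexity of Following the ODE). *If $\Lambda\ge C$ and $0<\eta\le c$, then*

$$\eta^{-c\Lambda}\le Q(\eta)\le\kappa^3\eta^{-C\Lambda}.$$

*In particular, if $m\le K/\sqrt\kappa$, then*

$$\log Q(\eta)=\Theta\big(\sqrt\kappa\,\log(1/\eta)\big).$$

*The lower bound holds for $C^\infty$ functions on $\mathbb R^3$, even if each query returns all derivatives.*

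The proof is in Appendices B.1 and B.2. Constant accuracy already costs $e^{c\sqrt\kappa}$ queries for the standard ODEs. Adaptive step-sizes and high-order integrators cannot avoid this cost.

**Remark 3.1.1** (Mild Objectives). *Let $m\le K/\sqrt\kappa$ and fix an integer $j\ge2$. For large $\kappa$, no algorithm with $\kappa^j$ queries attains accuracy $c_j>0$, even on instances whose derivatives of orders $2,\dots,j$ are bounded by $C_j(\log\kappa)^{2j}$.*

### 3.3 CONSEQUENCES FOR NESTEROV'S ODES

The scheme (SIE) is itself an algorithm, so the theorem bounds its distance from its own ODE.

**Corollary 3.1.1** (Accuracy of the HR-ODE). *Let $\kappa\ge C$ and $m,h\le K/\sqrt\kappa$. Let $E(h)$ be the supremum of $\|X_t-x_{\lfloor t/h\rfloor}\|$ over all instances and all $t\ge0$. Then $E(h)\ge c\,h^{C/\sqrt\kappa}$. If $h\le e^{-C\sqrt\kappa}$, then also $E(h)\le C h^{c/\sqrt\kappa}$.*

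Thus NAG follows its HR-ODE on the whole class only when its step-size is exponentially small in $\sqrt\kappa$. The construction also applies to the ODE of Su et al. (2016).

**Corollary 3.1.2** (Vanishing Damping). *Consider $\ddot X+\frac3t\dot X+\nabla f(X)=0$, started at rest, for convex $L$-smooth $f$ on $\mathbb R^2$ with $\|x_0-x^*\|\le1$. If $\sqrt L\,S\ge C$, then following it on $[0,S]$ to accuracy $c$ requires $\exp(c\sqrt L\,S)$ queries.*

Here $\sqrt L\,S$ is the number of NAG iterations that the interval represents. The remark and both corollaries are proved in Appendix B.3.

## 4 DISCRETE-TIME ANALYSIS

### 4.1 A LIMIT FOR EVERY AUTONOMOUS MODEL

One might hope to repair Corollary 3.1.1 by adding terms to the ODE. To cover all such attempts, we use only one property of an autonomous equation: every tail of a solution is again a solution.

Given an instance with iterates $x_k$, call a continuous curve $(X_t,V_t)_{t\ge0}$ *$\eta$-faithful* if

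$$\|X_t-x_{\lfloor t/h\rfloor}\|\le\eta\quad\text{and}\quad\|X_{u+kh}-x^u_k\|\le\eta\qquad(t,u\ge0,\ k\in\mathbb N).\tag{2}$$

Here $x_k^u$ denotes the iterates of (SIE) started at $(X_u,V_u)$.

If an autonomous ODE describes the method to accuracy $\eta$ from each state that its solution visits, then that solution is $\eta$-faithful. The vector field may depend on $f$ and $h$ in any way. The second condition in (2) is needed because a single run can always be interpolated by a curve.

Let $E_{\rm best}(h)$ be the infimum of those $\eta$ for which every instance has an $\eta$-faithful curve.

**Theorem 4.1** (Resolution Limit). *Let $\kappa\ge C$ and $m,h\le K/\sqrt\kappa$. Then*

$$E_{\rm best}(h)\ \ge\ \frac{c\,h^{C/\sqrt\kappa}}{\min\{\kappa,\ \log^2(1/h)\}},\tag{3}$$

*even for $C^\infty$ functions on $\mathbb R^3$. If $h\le e^{-C\sqrt\kappa}$, then $E_{\rm best}(h)\le Ch^{c/\sqrt\kappa}$.*

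The proof is in Appendix B.4. For fixed $\kappa$ and $h\to0$, the best possible order is therefore $\Theta(1/\sqrt\kappa)$. No modification of (GM$^2$-ODE) improves its order by more than a constant factor. Changing the initial state of the ODE does not help either.

**Corollary 4.1.1** (No Shadowing). *Under the same assumptions, there is an instance on which $\sup_t\|X_t-x_{\lfloor t/h\rfloor}\|$ is at least the right-hand side of (3) for every solution of (GM$^2$-ODE), whatever its initial state.*

### 4.2 NESTEROV'S STEP-SIZE

At $s=1/L$, the bound (3) is of order $1/\log^2\kappa$. An explicit example, analyzed in Appendix B.5, removes the logarithm.

**Theorem 4.2** (Constant Error). *Let $x_0=-1$, and let $f(x)=x^2$ for $x\le0$ and $f(x)=\kappa x^2/3$ for $x\ge0$. There is an absolute constant $c>0$ such that, for all large $\kappa$, NAG with $s=1/L$ has no $c$-faithful curve.*

## 5 DISCUSSION AND COMPARISON

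**Gradient flow.** The following standard estimate gives the first column of Table 1. We use the original units.

Let $\hat X$ interpolate GD linearly, with $s\le1/L$, and let $X$ be the gradient flow. Write $g_k=\nabla f(x_k)$ and $e=g_k-\nabla f(X_t)$. On step $k$, cocoercivity gives

$$\tfrac{d}{dt}\tfrac12\|\hat X_t-X_t\|^2\le-\tfrac1L\|e\|^2+s\|e\|\|g_k\|\le\tfrac{Ls^2}4\|g_k\|^2.$$

Since $s\sum_k\|g_k\|^2\le2(f(x_0)-f^*)$, the error never exceeds $s\sqrt{L(f(x_0)-f^*)}$. For an initial gap of at most $\mu$, this is at most $sL/\sqrt\kappa$.

**Hessian damping.** By Theorem 3.1, following the ODE to a small fixed accuracy has cost polynomial in $\kappa$ exactly when $m\gtrsim1/\log\kappa$. NAG has only $m=\kappa^{-1/2}$.

Such strong damping is incompatible with accelerated steps. On $f=\kappa x^2/2$, the iteration matrix of (SIE) has determinant $(1-hm\kappa)(1-hq)/(1+hn)$. For $h\le1/(2K)$, stability therefore forces $hm\kappa\le4$. The scheme then needs at least order $\kappa/\log\kappa$ steps per unit time.

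**Instability of NAG.** Attia & Koren (2021) prove amplification by $\exp(c\,sLk)$ after $k$ steps. This factor tends to one in the ODE limit $k=t/\sqrt s$, $s\to0$, so it does not yield Theorem 3.1. Sensitivity alone also cannot yield Theorem 4.1, since a sensitive map may be the time-$h$ map of a sensitive flow. Our proof adds a fold, which prevents any nearby state from cancelling the effect of the bump.

**Lyapunov analysis.** Our results leave the known convergence rates intact. The Lyapunov functions of the ODE and of NAG both decrease on our examples, although the two trajectories differ. The inequalities transfer between continuous and discrete time even when the trajectories do not.

## 6 CONCLUSION AND FUTURE DIRECTIONS

Following an accelerated ODE is exponentially more expensive than minimizing its objective. Conversely, no autonomous model describes NAG uniformly with order better than $\Theta(1/\sqrt\kappa)$.

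These are worst-case statements, and the hard objective depends on the query budget or the step-size. We have not optimized the constants, and we do not know whether the denominator in (3) can be removed. It also remains open whether a random starting point makes the ODE an accurate model.

## A THE HARD OBJECTIVE

We treat both dynamics together. A *trajectory* is either a solution of (GM$^2$-ODE), in which case we set $h=0$, or an orbit of (SIE) indexed by times in $h\mathbb Z$. For orbits, a dot denotes the forward difference quotient.

Let $\epsilon>0$ be sufficiently small in terms of $K$. In this appendix, constants do not depend on $\epsilon$. Fix an integer $J\ge1$ and a frequency $\Omega$ with

$$1/\epsilon\le\Omega\le\epsilon\min\{\sqrt\kappa,\ 1/m,\ 1/h\}.\tag{4}$$

In particular, $m,h\le\epsilon^2$.

### A.1 THE CLOCK

**Lemma A.1.** *There are $f_0\in C^\infty(\mathbb R^2)$, $\theta\in C^\infty(\mathbb R^2\setminus\{0\})$ and $r\in[c,C]$ with the following properties.*

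1. *The eigenvalues of $\nabla^2f_0$ lie in $[2,C]$, and $\nabla f_0(0)=0$.*
2. *We have $\|z\|\asymp e^{-r\theta(z)}$ and $\|\nabla^j\theta(z)\|\le C_j\|z\|^{-j}$ for $j\ge1$.*
3. *Start the trajectory $\bar z$ of $f_0$ from $X=V=(1,0)$ at a suitable time in $[-C,-4]$. For $t\ge-3$ it satisfies $\theta(\bar z(t))=t$ and $\|\dot{\bar z}\|\le C\|\bar z\|$. Before that, $\theta(\bar z(t))\le-3$.*

*Proof.* Choose $\lambda\in[3,C]$ with $4np\lambda\ge(n+q)^2+1$. First let $m=h=0$ and start at time $0$. On $\lambda\|z\|^2/2$, the trajectory is a damped oscillation along the first axis. For a small constant $\gamma$, its first coordinate decreases to $1-3\gamma>1/2$ at some time $t_0$ and never exceeds that value again.

Let $\chi\ge0$ be a smooth bump supported in the $\gamma$-disc around $(1,0)$ and positive at its center. Set $f_0=\lambda\|z\|^2/2+\nu z_2\chi(z)$. On $[0,t_0]$, the determinant $\ell=\det(X,V)$ satisfies

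$$\dot\ell+(n+q)\ell=-p\nu X_1\chi(X)+\mathcal O(\nu^2).$$

For a small constant $\nu$, property 1 holds and $|\ell(t_0)|\ge c$. The latter bound persists for small $m,h$, by continuous dependence and convergence of the scheme on $[0,t_0]$.

The dynamics of $\lambda\|z\|^2/2$ are uniformly exponentially stable. Hence the trajectory stays within $\gamma$ of the original oscillation and does not meet the bump after $t_0$. From then on it obeys a linear system with nonreal eigenvalues, so

$$\bar z(t)=e^{-rt}A(\cos bt,\sin bt)^\top,\qquad r,b\in[c,C],\quad\|A\|\le C.$$

Both $X$ and $V$ at time $t_0$ are bounded linear combinations of the columns of $A$. Thus $|\ell(t_0)|\ge c$ gives $\|A^{-1}\|\le C$. All choices are uniform over the compact range of $(n,p,q)$.

Finally, put $\theta(z)=-r^{-1}\log\|A^{-1}z\|-t_1$ and move the starting time to $-t_1$. Here $t_1$ is a large constant, rounded to a multiple of $h$ if $h>0$. ∎

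### A.2 AMPLIFIERS AND GATES

Consider the model equation for $Z=(Y,P)$:

$$\frac{dY}{d\tau}=P,\qquad\frac{dP}{d\tau}=-a_{\operatorname{sgn}Y}(\tau)\,Y+F(\tau).\tag{5}$$

We use two kinds of $\tau$-intervals, called *cells*.

An *amplifier* has $F=0$. Its coefficients $a_+=a_-$ take the values $4,1,4,1$ on successive intervals of lengths $\frac\pi4,\frac\pi2,\frac\pi4,\frac\pi2$. These quarter periods act alternately as $(Y,P)\mapsto(P/2,-2Y)$ and $(Y,P)\mapsto(P,-Y)$. The whole cell therefore maps

$$(Y,P)\mapsto(4Y,\ P/4).\tag{6}$$

A *gate* has length $3\pi/8$ and a forcing $F\ge0$ supported in its middle third, with impulse $I=\int F\,d\tau$. A *plain* gate has $a_\pm=1$. A *folding* gate has $a_+=1$ and $a_-=4$. For a folding gate with any input, and for a plain gate with zero input,

$$Y_{\rm out}\ge c\,(|Y_{\rm in}|+I)-C|P_{\rm in}|.\tag{7}$$

To prove (7), first take $F=0$ and $P_{\rm in}=0$. The folding gate returns $Y_{\rm in}\cos\frac{3\pi}8$ if $Y_{\rm in}\ge0$, and $2|Y_{\rm in}|\sin\frac\pi8$ otherwise. A nonzero $P_{\rm in}$ changes this by at most $C|P_{\rm in}|$.

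The difference $U$ between the forced and unforced solutions satisfies $U''+\tilde a(\tau)U=F$ with $\tilde a\in[1,4]$. By Sturm comparison, its response at time $\tau$ to a unit impulse at time $\tau'$ is at least $\frac12\sin(2(\tau-\tau'))$ within the cell. Thus the forcing adds at least $I/3$ to $Y_{\rm out}$, which proves (7).

### A.3 THE FUNCTION

Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Define

$$T=1+\frac{10(J+1)}\Omega,\qquad\delta=\epsilon^2e^{-rT},$$

$$\frac1{\omega(\theta)}=\frac1\Omega+\epsilon\psi(\theta-T),\qquad\tau(\theta)=\int_0^\theta\omega,\qquad\rho(\theta)=\frac\delta{\omega(\theta)^2}.$$

Here $\omega$ is the local frequency and $\rho$ is the width of the layer. With $\sigma=\rho'/\rho$, we have

$$\frac1{2\epsilon}\le\omega\le\Omega,\qquad\sigma=\mathcal O(\epsilon\omega),\qquad|\omega'|+|\rho''/\rho|=\mathcal O(\omega^2).\tag{8}$$

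Starting at $\tau=0$, place $J$ amplifiers, one gate, and then amplifiers until $\theta$ reaches $T$. The first $2J+1$ cells lie in $\theta<T-1$, where $\omega=\Omega$ and $\rho=\rho_0:=\delta/\Omega^2$. The last cell ends at $\theta\in[T,T+10\epsilon]$, where $\rho\ge\epsilon^2\delta$. Put $a_\pm=1$ outside the cells, and let $\hat a_\pm$ be the mollifications of $a_\pm$ at scale $\epsilon$ in $\tau$.

Choose smooth even functions $b_0,b_1$ as follows:

- $0\le b_0\le1$, with $b_0=1$ on $[-4,4]$ and support in $[-5,5]$;
- $|b_1|\le1$, with $b_1=1$ on $[-1,1]$, support in $[-4,4]$, and $\int b_1=0$.

Define $G(\tau,Y)$ by $G(\tau,0)=G_Y(\tau,0)=0$ and

$$G_{YY}=\tfrac52b_0(Y)+\big(\hat a_{\operatorname{sgn}Y}(\tau)-\tfrac52\big)b_1(Y).$$

Then $G=\frac12\hat a_{\operatorname{sgn}Y}Y^2$ for $|Y|\le1$.

Next, fix a smooth $\varphi:\mathbb R\to[0,1]$ with compact support in $(-1,1)$ and $\varphi(0)=1$. A *slab* is a set $\{|\theta(z)-\theta_*|<w\}$ lying in the middle third of the gate. In particular, $w\le1/\Omega$. For $0\le\alpha\le\epsilon w^2$, put

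$$F=\alpha\varphi\Big(\frac{\theta-\theta_*}w\Big),\qquad Y=\frac y\rho,\qquad W=\delta\rho\,G(\tau,Y),\qquad B=-\delta\rho\,F\,Yb_1(Y).$$

With $\theta=\theta(z)$, our objective is

$$f^\alpha(z,y)=f_0(z)+y^2+\frac{W+B}{np}.\tag{9}$$

Outside $-1\le\theta\le T+1$, the last term is locally independent of $z$. It therefore extends across $z=0$.

**Lemma A.2.** *The function $f^\alpha$ belongs to $\mathcal F_\kappa$, is minimized at $0$, and satisfies $\|\nabla_zf^\alpha\|\le C\|z\|$. It is $C^\infty$ if the gate is plain. The curve $(\bar z,0)$ is a trajectory when $\alpha=0$.*

*Proof.* The function is $C^1$, and it is smooth off $y=0$, so it suffices to bound the Hessian there. We have $0\le G_{YY}\le4$, with $G_{YY}\ge1$ for $|Y|\le4$. Since $\int_0^\infty b_1=0$, the derivative $G_{\tau Y}$ vanishes for $|Y|\ge4$. Hence

$$|G_{\tau Y}|\le\frac C\epsilon G_{YY},\qquad|G-YG_Y|+\epsilon|G_\tau|+\epsilon^2|G_{\tau\tau}|\le C.$$

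Differentiating in $(\theta,y)$ gives

$$W_{yy}=\omega^2G_{YY},\qquad W_{\theta y}=\delta(\omega G_{\tau Y}-\sigma YG_{YY}),\qquad W_\theta=\delta\rho\big(\omega G_\tau+\sigma(G-YG_Y)\big),$$

$$W_{\theta\theta}=\delta\rho\Big(\omega^2G_{\tau\tau}+\omega'G_\tau+2\omega\sigma(G_\tau-YG_{\tau Y})+\tfrac{\rho''}\rho(G-YG_Y)+\sigma^2Y^2G_{YY}\Big).$$

By (8),

$$|W_\theta|+|W_{\theta\theta}|\le C(\delta/\epsilon)^2,\qquad W_{\theta y}^2\le C(\delta/\epsilon)^2W_{yy}.$$

Wherever these $\theta$-derivatives are nonzero, $\delta/\epsilon\le C\epsilon\|z\|$. By Lemma A.1, it follows that $\|\nabla_z^2W\|\le C\epsilon^2$ and $\|\nabla_zW_y\|^2\le C\epsilon^2W_{yy}$. Young's inequality places the eigenvalues of $\nabla^2W$ in $[-C\epsilon^2,\ 8\Omega^2+C\epsilon^2]$.

For the bump,

$$|B_{yy}|\le C\alpha\Omega^2,\qquad|B_{\theta y}|\le C\alpha\delta/w,\qquad|B_\theta|+|B_{\theta\theta}|\le C\alpha\delta^2/w^2.$$

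Thus $\|\nabla^2B\|\le C\epsilon$. By (4), the eigenvalues of $\nabla^2f^\alpha$ lie in $[2-C\epsilon,\ C\Omega^2]\subset[1,\kappa]$.

The bounds on $W_\theta$ and $B_\theta$ give the gradient estimate. For a plain gate, $\hat a_+=\hat a_-$, so $G$ is smooth. The remaining claims follow because $\nabla W=0$ on $y=0$ and $B=0$ near the origin. ∎

The initial gap at $(1,0,0)$ is at most $C$. Replacing $f$ by $R^{-2}f(R\,\cdot)$ for a constant $R$ makes it at most $1$ and divides all distances by $R$. We leave this rescaling implicit.

### A.4 THE TRANSVERSE MOTION

Call a trajectory $X=(z,y)$ of $f^\alpha$ *close* if $\|X-(\bar z,0)\|\le\delta$ on $[-2,T+3]$. Its initial state is arbitrary. Let $V^{(3)}$ be the third coordinate of $V$, and set

$$Z=(Y,P)=\Big(\frac y\rho,\ \frac{nV^{(3)}}{\omega\rho}\Big).$$

For orbits of (SIE), we consider only the first $2J+1$ cells and slabs centered within $h$ of the center of the gate. We interpolate $Z$ linearly in $\tau$. On each step, we give $F$ its value at the right endpoint.

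**Lemma A.3.** *A close trajectory satisfies $\theta=t+\mathcal O(\epsilon)$ and $\dot\theta=1+\mathcal O(\epsilon)$ on $[-2,T+2]$. Suppose also that $|Y|\le1$ on a cell, including at the endpoints of all steps that meet it. Then, throughout the cell:*

1. *$\|Z\|\le C(\|Z_{\rm in}\|+I)$;*
2. *$Z$ is within $C\epsilon(\|Z_{\rm in}\|+I)$ of the solution of (5) with the same input and forcing.*

*Here $I=0$ for an amplifier.*

*Proof.* Let $\Delta X,\Delta V$ be the differences between the planar components and those of the reference trajectory. Fix $t$ and put $R_t=e^{-rt}$. On $[t,t+\epsilon]$, both planar gradients are $\mathcal O(R_t)$, and $\Delta X=\mathcal O(\epsilon^2R_t)$.

By the equation for $V$, the quantity $\Delta V$ varies by $\mathcal O(\epsilon)(\|\Delta V(t)\|+R_t)$ on this interval. The equation for $X$ then gives

$$\Delta X(t+\epsilon)-\Delta X(t)=n\epsilon\,\Delta V(t)+\mathcal O(\epsilon^2)(\|\Delta V(t)\|+R_t).$$

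For (SIE), the same identity holds over $\lceil\epsilon/h\rceil$ steps. Hence $\Delta V$ and $\Delta\dot X$ are $\mathcal O(\epsilon R_t)$. The claims about $\theta$ follow from Lemma A.1.

Write $\hat a=\hat a_{\operatorname{sgn}Y}$. For $|Y|\le1$ we have $\partial_yf^\alpha=2y+\delta(\hat aY-F)/(np)$. The ODE becomes

$$\begin{aligned}\dot Y&=\omega P-(n+2m+\sigma\dot\theta)Y-\frac{m\omega^2}{np}(\hat aY-F),\\ \dot P&=-\omega(\hat aY-F)+\frac{n(q-2p)}\omega Y-\Big(q+\frac{\sigma\dot\theta}2\Big)P.\end{aligned}$$

Divide by $\dot\tau=\omega(1+\mathcal O(\epsilon))$. By (4) and (8), the result is (5) with coefficient $\hat a$ and an error $\mathcal O(\epsilon)(\|Z\|+F)$.

For (SIE), the same formulas hold with $\sigma=0$, each term being evaluated at an endpoint of the step. A step has $\tau$-length $\mathcal O(\epsilon)$, so $Z$ varies on it by $\mathcal O(\epsilon)(\|Z\|+F_k+F_{k+1})$. The error in (5) obeys the same bound. Consecutive steps have comparable lengths, so $F_k+F_{k+1}$ integrates to $\mathcal O(I)$.

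In each cell, $\hat a_\pm=a_\pm$ outside a set of measure $\mathcal O(\epsilon)$. For both dynamics, the residual in (5) thus has integral norm at most $C\epsilon(\max\|Z\|+I)$. The right-hand side of (5) is $4$-Lipschitz in $Z$. Grönwall's lemma gives the first assertion, after absorbing the term $C\epsilon\max\|Z\|$, and then the second. ∎

Consequently (7) holds for such trajectories, with other constants, and (6) holds up to an error $C\epsilon\|Z_{\rm in}\|$. For any fixed $C_1\ge1$ and small enough $\epsilon$, an amplifier therefore satisfies

$$|P_{\rm in}|\le C_1Y_{\rm in}\quad\Longrightarrow\quad|P_{\rm out}|\le C_1Y_{\rm out}\ \text{ and }\ Y_{\rm out}\ge2Y_{\rm in}.\tag{10}$$

**Lemma A.4.** *Let the gate be folding and $J\ge C$. A trajectory that stays within $\rho_0$ of $(\bar z,0)$ on $[-2,T+3]$ has impulse $I<2^{-J/2}$.*

*Proof.* Such a trajectory is close and has $|Y|\le1$. After the first quarter period of the first cell, $Y=P_{\rm in}/2+\mathcal O(\epsilon)\|Z_{\rm in}\|$. Hence $|P_{\rm in}|\le C$ there.

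For a suitable constant $C_2$, the approximate form of (6) gives

$$|P_{\rm out}|-C_2\epsilon|Y_{\rm out}|\le\tfrac12\big(|P_{\rm in}|-C_2\epsilon|Y_{\rm in}|\big).$$

So the trajectory enters the gate with $|P_{\rm in}|\le C_2\epsilon|Y_{\rm in}|+C2^{-J}$.

Suppose that $I\ge2^{-J/2}$. By (7) and Lemma A.3, it leaves the gate with

$$Y_{\rm out}\ge c(|Y_{\rm in}|+I),\qquad\|Z_{\rm out}\|\le C(|Y_{\rm in}|+I).$$

Now (10) applies to the next $J$ cells and gives $Y\ge c2^{J/2}>1$, a contradiction. ∎

## B PROOFS OF THE MAIN RESULTS

From now on $\epsilon$ is fixed, and constants may depend on it.

### B.1 UPPER BOUNDS

Put $x^*=0$ and $g=\nabla f(X)$. Adding one term to the Lyapunov function of the source paper, let

$$\mathcal L=f(X)-f^*+\tfrac n{2p}\|V\|^2+\tfrac q{2p}\|X\|^2.$$

Since $\langle g,X\rangle\ge f(X)-f^*+\frac12\|X\|^2$, solutions of (GM$^2$-ODE) satisfy

$$\dot{\mathcal L}=-m\|g\|^2-\big(n+\tfrac{mq}p\big)\langle g,X\rangle-\tfrac{nq}p\|V-X\|^2\le-c\mathcal L.\tag{11}$$

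Use the variables $(X,V/\Lambda)$ if $\Lambda=\sqrt\kappa$, and $(X,mV-pX)$ if $\Lambda=1/m$. In either case, the vector field is $(-m\nabla f(X),0)$ plus a $C\Lambda$-Lipschitz field. Since $\nabla f$ is monotone, the time-$t$ flow is $C\Lambda e^{C\Lambda t}$-Lipschitz in the original variables.

For $h\le1/\kappa$, one step of (SIE) from a state $\zeta$ differs from the flow by at most $C\kappa^2h^2\|\zeta\|$. Start from any state with $\mathcal L\le C$. Summing the propagated local errors bounds the state error up to time $S$ by $C\kappa^2he^{C\Lambda S}$, provided this is at most $1$.

Take $S=C\log(1/\eta)$ and

$$h\le\kappa^{-3}\eta^{C\Lambda}.\tag{12}$$

The state error on $[0,S]$ is then at most $\eta^2/\sqrt\kappa$. By (11), the ODE has $\sqrt{\mathcal L}\le\eta^2$ after time $S$. Running the scheme until time $S$ and then holding its last iterate proves the upper bound of Theorem 3.1.

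The scheme also remains accurate if it is not stopped. Since $\sqrt{\mathcal L}$ is $C\sqrt\kappa$-Lipschitz, the scheme has $\sqrt{\mathcal L}\le C$ on $[0,S]$ and $\sqrt{\mathcal L}\le C\eta^2$ at time $S$. Rescaling and repeating shows that $\sqrt{\mathcal L}\le C\eta^2$ at all later times.

Thus (12) gives position error at most $\eta$ for all time, from every state that the ODE visits. Solving (12) for $\eta$, and using $\kappa^{1/\sqrt\kappa}\le C$, proves the upper bounds in Corollary 3.1.1 and Theorem 4.1. ∎

### B.2 LOWER BOUND IN THEOREM 3.1

Suppose an algorithm makes at most $Q\ge1$ queries. Use the construction for the ODE with a plain gate. Divide the middle third of the gate into $4Q$ disjoint slabs, so that $w\asymp1/(\Omega Q)$. At the largest amplitude $\alpha=\epsilon w^2$, a close trajectory has $I\ge c\Omega^{-2}Q^{-3}$. Take

$$J\ge C\log(\Omega Q).\tag{13}$$

**Each slab can change the solution.** We claim that, for each slab, some amplitude moves the solution at least $c\delta$ away from $(\bar z,0)$ by time $T+3$. This is immediate if some amplitude gives a solution that is not close. Assume therefore that all these solutions are close.

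Let $M(\alpha)$ be the maximum of $|Y|$ up to the exit from the last cell. It is continuous in $\alpha$, because that exit is transversal, and $M(0)=0$.

Suppose that $M(\alpha)\le1$. The solution enters the gate with $Z=0$, so it leaves with $Y\ge cI$ and $\|Z\|\le CI$. By (10) and Lemma A.3, the final value of $Y$ satisfies

$$Y_{\rm end}\ge c2^JI\qquad\text{and}\qquad Y_{\rm end}\ge cM(\alpha).$$

By (13), the first inequality rules out $M\le1$ at the largest amplitude. Hence some amplitude has $M(\alpha)=1$. For this amplitude, the second inequality gives $y_{\rm end}\ge c\epsilon^2\delta$. This proves the claim.

**The algorithm misses a slab.** Run the algorithm on the objective with $\alpha=0$. Some slab is queried with probability at most $1/4$. Put the bump from the claim in that slab.

With the same random seed, the algorithm gives the same output on the two objectives unless it queries the slab. If $2\eta<c\delta$, no output is correct for both. The two success probabilities then sum to at most $5/4<4/3$. We conclude that

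$$\eta\ge c\,e^{-rT}.\tag{14}$$

Now choose $\Omega=\epsilon\Lambda$ and the least $J$ allowed by (13). Then $T\le C+C\Lambda^{-1}\log Q$, so $\eta\ge cQ^{-C/\Lambda}$. For small $\eta$, this gives $Q\ge\eta^{-c\Lambda}$. ∎

### B.3 CONSEQUENCES OF THEOREM 3.1

**Remark 3.1.1.** Repeat Appendix B.2 with $Q=\lceil\kappa^j\rceil$, $\Omega=\log\kappa$, and amplitudes at most $\epsilon w^j$. Then $J=\lceil C_j\log\kappa\rceil$ suffices. So $T\le C_j$, and (14) gives a constant error. Each differentiation of $W$ costs at most a factor $C_j\Omega^2$. The same holds for $B$, apart from at most $j$ factors $1/w$, which the amplitude absorbs. ∎

**Corollary 3.1.1.** There is nothing to prove if $E(h)\ge c$. Otherwise, take any $\eta$ with $E(h)<\eta\le c$. Run (SIE) until time $C\log(1/\eta)$ and hold the last iterate. By (11), this follows the ODE to accuracy $3\eta$. Theorem 3.1 gives

$$(3\eta)^{-c\sqrt\kappa}\le C\log(1/\eta)/h,$$

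and hence $\eta\ge h^{C/\sqrt\kappa}$. ∎

**Corollary 3.1.2.** This equation is (GM$^2$-ODE) with $m=q=0$, $n=2/t$ and $p=t/2$. In particular, $np=1$.

Replace Lemma A.1 by the scalar clock $f_0(z)=z^2/200$. Its solution from $z=1$ is positive and has negative derivative on $(0,10]$. Let $\theta$ be the inverse function minus $3$ near the range of times $[1,8]$, extended smoothly and monotonically. Set $r=0$ and $J=\lfloor\Omega/10\rfloor-1$, so that $T\le2$.

The proof of Lemma A.2 shows that (9) is convex and $C\Omega^2$-smooth. The window $[-2,T+3]$ corresponds to times in $[1,8]$, where $n$ and $p$ are smooth and bounded away from zero. The only new term in Lemma A.3 is $(\dot n/n)P$, which obeys the same error bound.

Appendix B.2 therefore gives a constant error by time $8$ whenever $Q\le e^{c\Omega}$. Multiplying $f$ by $\gamma^2$ speeds up this ODE by the factor $\gamma$. Taking $\gamma=8/S$ and $\Omega=c\sqrt L\,S$ completes the proof. ∎

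### B.4 LOWER BOUND IN THEOREM 4.1, AND COROLLARY 4.1.1

Use the construction for (SIE), with a folding gate and

$$\Omega=\min\{\epsilon\sqrt\kappa/K,\ \log(1/h)\},\qquad J=\lceil C\log(1/h)\rceil.$$

Condition (4) holds for large $\kappa$. Moreover, $T\le C+C\log(1/h)/\sqrt\kappa$. Hence $\rho_0/2$ is at least the right-hand side of (3).

Choose $\theta_*\in h(\mathbb Z+\frac12)$ within $h$ of the center of the gate. Put $w=h/4$ and $\alpha=\epsilon w^2$. The reference orbit $(\bar z,0)$ has clock values in $h\mathbb Z$ in the gate, so it steps over the slab. It is therefore the orbit $x_k$ of our instance.

By contrast, a close orbit with an iterate at $\theta=\theta_*$ receives an impulse $I\ge\alpha\Omega h/2\ge2^{-J/2}$. Lemma A.4 yields the following fact.

> $(*)$ An orbit that stays within $\rho_0$ of the reference on $[-2,T+3]$ has no iterate with $\theta=\theta_*$ in that window.

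Suppose that an $\eta$-faithful curve exists with $2\eta\le\rho_0$. By (2),

$$\|x_k^u-x_{k+\lfloor u/h\rfloor}\|\le2\eta\qquad(u\in[0,1],\ k\ge0).\tag{15}$$

After a shift of indices, each restarted orbit thus satisfies the hypothesis of $(*)$.

Choose $k$ so that the clock value of $x_k$ is within $h$ of $\theta_*-\frac12$. The clock value of $x_k^u$ is continuous in $u$. By (15), it equals $\theta_*-\frac12+u+\mathcal O(\epsilon)$. It therefore equals $\theta_*$ for some $u\in[0,1]$, contradicting $(*)$.

**Smoothness.** Mollify $f^\alpha$, keeping $h$ fixed. This preserves $\mathcal F_\kappa$, and the gradients converge uniformly as the mollification scale tends to zero.

Suppose faithful curves with $2\eta\le\rho_0$ existed along a sequence of scales tending to zero. The argument above would give orbits satisfying (15) with an iterate at $\theta=\theta_*$. Their states are bounded, because two consecutive positions determine $v_k$. A subsequence converges on the finite window to an orbit of $f^\alpha$ that contradicts $(*)$. ∎

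**Corollary 4.1.1.** Keep these choices of $\Omega$ and $J$ and the folding gate, but use the clock of the ODE. For $\alpha=0$, the orbit of (SIE) stays in $y=0$. It remains within $Ch$ of $(\bar z,0)$ for all time, since after a bounded initial interval both dynamics are linear and exponentially stable. For large $\kappa$, we have $Ch\le\rho_0/2$.

At most $C/h$ iterates lie in the gate, so some slab with $w\ge ch/\Omega$ contains none of them. Put a bump with $\alpha=\epsilon w^2$ there. This leaves the orbit unchanged.

Every close solution of the ODE crosses the whole slab and receives an impulse $I\ge ch^5\ge2^{-J/2}$. By Lemma A.4, no solution stays within $\rho_0$ of $(\bar z,0)$. Hence none stays within $\rho_0/2$ of the orbit. ∎

### B.5 PROOF OF THEOREM 4.2

Suppose there are $\eta$-faithful curves along a sequence with $\kappa\to\infty$ and $\eta\to0$.

On the negative half-line, the scheme is a convergent linear discretization of $\ddot U+2\dot U+2U=0$. Until its first nonnegative iterate, the original orbit therefore converges to

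$$U(t)=-e^{-t}(\cos t+\sin t).$$

This function first vanishes at $t_0=3\pi/4$, with speed $b=\dot U(t_0)>0$.

For $u\in[0,1]$, the restarted orbits satisfy (15). They are therefore negative for at least one unit of time. Let $\tilde x_k^u$ be their continuations under the linear scheme for $x^2$.

For this linear scheme, the positions over one unit of time control the initial state, uniformly for small $h$. Hence $\tilde x_k^u-U(u+kh)\to0$, uniformly for $u\in[0,1]$ and bounded $kh$. The difference quotients converge to $\dot U$ in the same sense.

Take $k=\lfloor(t_0-\frac12)/h\rfloor$. By continuity in $u$, there are $u,u'$ with

$$\tilde x_k^u=0,\qquad\tilde x_k^{u'}=-hb/2.$$

Both $u$ and $u'$ tend to $1/2$. Since $U<0$ before $t_0$ and $b>0$, all earlier iterates are negative. The true orbits thus agree with the linear ones up to step $k$, and their last increments are $hb(1+o(1))$.

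In units of $hb$, recursion (1) converges, over any fixed number of steps, to

$$\xi_{j+1}=2D_0(\xi_j)-D_0(\xi_{j-1}),\qquad D_0(\xi)=\min\{\xi,\ \xi/3\}.$$

Starting at index $k-1$, the two limiting sequences are

$$-1,\ 0,\ 1,\ \tfrac23,\ \tfrac19,\ -\tfrac4{27},\ -\tfrac9{27}\qquad\text{and}\qquad-\tfrac32,\ -\tfrac12,\ \tfrac12,\ \tfrac56,\ \tfrac7{18},\ -\tfrac1{54},\ -\tfrac9{54}.$$

The two orbits therefore return to the negative half-line with limiting speeds $5b/27$ and $4b/27$. At time $t\in(0,\pi)$ after the bounce, they converge locally uniformly to

$$-\tfrac{5b}{27}e^{-t}\sin t\qquad\text{and}\qquad-\tfrac{4b}{27}e^{-t}\sin t.$$

By (15), however, they are within $4\eta$ of each other after a time shift that tends to zero. Taking $t=1$ gives a contradiction. ∎
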